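# Sharp Critical Transport Capacity for Stochastic Resource Networks at High Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed connected network of storage nodes with Brownian supply and demand and capacity-limited links. The nodes start half full and must neither empty nor fill during a horizon $T_f$, except with probability $\delta$. For two identical independent nodes, Dey, Khatana, Mani and Salapaka showed that, for small $\delta$, the link capacity needed at their full-pooling storage level has critical exponent $-1/2$ in $T_f$. We determine the threshold at that exponent, on every connected network. As $\delta\to0$, it is a constant times $\sqrt{\ln(2/\delta)/T_f}$ to leading order, uniformly in $T_f$, and a deterministic game characterizes the constant exactly. A cut formula gives the constant within a factor of two. We solve the game for all two-node systems, and for rings, complete graphs and other vertex-transitive networks of identical, equally correlated nodes. For two independent nodes with volatility $\sigma$ and equal storage, the critical capacity is $\frac{\sigma}{2\sqrt{T_f}}\big(\sqrt{\ln(2/\delta)}+x_0+o(1)\big)$ as $\delta\to0$, where $x_0\approx0.407$.

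## 1. Introduction

A group of microgrids or warehouses can protect itself against fluctuations by installing storage at each site or by moving resource between sites. With unlimited links, the group behaves like one large store. A planner needs to know how much link capacity must be built before the storage can be sized on that basis.

Dey, Khatana, Mani and Salapaka [1] studied this for two identical independent nodes. They fixed the storage at a full-pooling level $N^{(\infty)}$ and took the link capacity to be $c_pT_f^{\xi}$. In the limit $T_f\to\infty$, they proved that the reliability requirement holds for $-\frac12<\xi<0$, and fails for $\xi<-\frac12$ when $\delta$ is small. Three questions remain: (i) what capacity is needed at $\xi=-\frac12$, and how it depends on $\delta$; (ii) whether there is a sharp threshold on a general network; and (iii) how much extra storage is needed below the threshold.

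### 1.1. Related Work

Bang-bang control of a Brownian drift goes back to Beneš [3] and the comparison method of Ikeda and Watanabe [4]. Its optimality for two connected stores appears in [2]. The closest work to ours is [1], from which we take the model, the storage benchmark and the decomposition into aggregate and imbalance.

The connection between small-noise exit control and deterministic games is classical [5, 6]. It concerns logarithmic asymptotics, which cannot decide feasibility at $N^{(\infty)}$, because even with unlimited transport the failure probability is $\delta^{1+o(1)}$. To control it up to a constant factor, we use a non-anticipating form of Gaussian isoperimetry. Our proof of that lemma adapts Borell's nonlinear heat equation [7] and the gradient drift in van Handel's Borell–Ehrhard game [8]. Online concentration for product measures was developed in [9].

For a fixed connected network, with arbitrary link weights and storage shares, and any noise covariance with positive aggregate variance, our contributions are as follows.

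1) We identify the leading constant of the critical capacity as $\delta\to0$. Below it, every policy fails with probability at least $\delta^{1-\eta}$ for some $\eta>0$. Above it, the optimal failure probability is within a constant factor of that under unlimited transport. We also identify the limiting storage–transport curve (Theorems 1 and 2).

2) We bound the constant within a factor of two by cuts. We compute the whole curve for all two-node systems and for a class of regular networks with identical nodes (Theorem 3).

3) For the model of [1], we find the limiting failure probability inside the critical window, and hence the second term of the critical capacity (Theorem 4).

Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 gives examples. The proofs are in the appendices.

## 2. System Model

Let $(V,E)$ be a connected graph on $n\ge2$ nodes, with signed node–edge incidence matrix $D$. Link $e$ has capacity $Uc_e$, where the weights $c_e>0$ are fixed. Node $i$ has storage $nb_iN$, where $b_i>0$ and $\sum_ib_i=1$. Thus $N$ is the mean storage per node. The resource levels are

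$$X(t)=\tfrac12nNb+\Gamma W(t)+DF(t),\qquad 0\le t\le T_f. \tag{1}$$

Here $W$ is a standard $n$-dimensional Brownian motion, $\Gamma$ is an $n\times n$ matrix, and $F$ is the vector of cumulative link flows. A *policy of capacity $U$* is a process $F$, adapted to the completed filtration of $W$, such that $F(0)=0$ and each $F_e$ is $Uc_e$-Lipschitz.

For $S\subseteq V$, let $\sigma_S=|\Gamma^\top\mathbf 1_S|$, where $|\cdot|$ is the Euclidean norm. We assume $\sigma_V>0$ and write

$$s_S=\frac{\sigma_S}{\sigma_V},\qquad b_S=\sum_{i\in S}b_i,\qquad c_S=\sum_{e\text{ joins }S\text{ to }V\setminus S}c_e,\qquad c_{\rm tot}=\sum_{e\in E}c_e.$$

We abbreviate $s_{\{i\}}$ to $s_i$. The *basic model*, studied in [1], has $n=2$, $c_e=1$, $b=(\frac12,\frac12)$ and $\Gamma=\sigma I$.

The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We put $\operatorname{sat}(x)=\max(-1,\min(x,1))$. Unspecified constants may depend on the network data, but not on $\delta$ or $T_f$.

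## 3. Problem Formulation

A policy *fails* if some $X_i$ leaves $(0,nb_iN)$ during $[0,T_f]$. The pair $(N,U)$ is *feasible* if some policy of capacity $U$ fails with probability at most $\delta$.

Measure time in units of $T_f$ and resource in units of $\sigma_V\sqrt{T_f}$, and put

$$G=\frac{\Gamma}{\sigma_V},\qquad a=\frac{nN}{2\sigma_V\sqrt{T_f}},\qquad u=\frac{U\sqrt{T_f}}{\sigma_V},\qquad \|y\|=\max_i\frac{|y_i|}{b_i}.$$

By Brownian scaling, the optimal failure probability is

$$p(a,u)=\inf_F\ \mathbb P\Big[\max_{t\le1}\|Y(t)\|\ge a\Big],\qquad Y=GW+DF, \tag{2}$$

where $F$ ranges over policies of capacity $u$ on $[0,1]$. The function $p$ is nonincreasing in both arguments. The horizon no longer appears, so the results below hold for all $T_f>0$ simultaneously.

## 4. Solution Methodology

### 4.1. Fundamental Limits

The aggregate $B=\mathbf 1^\top Y=\mathbf 1^\top GW$ is a standard Brownian motion under every policy, and $|B|\le\|Y\|$. Hence

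$$p(a,u)\ge p_\infty(a):=\mathbb P\Big[\max_{t\le1}|B(t)|\ge a\Big],\qquad 2\bar\Phi(a)\le p_\infty(a)\le4\bar\Phi(a)<2e^{-a^2/2}. \tag{3}$$

Define

$$\ell=\sqrt{2\ln(2/\delta)},\qquad N^{(\infty)}=\frac{2\sigma_V\ell\sqrt{T_f}}{n},\qquad U_0=\frac{\sigma_V\ell}{\sqrt{T_f}}=\frac{nN^{(\infty)}}{2T_f}.$$

In the basic model, $N^{(\infty)}=2\sigma\sqrt{T_f\ln(2/\delta)}$ is the benchmark of [1]. By (3), it is slightly larger than the exact minimum under unlimited transport, and the ratio tends to one as $\delta\to0$.

The design $(kN^{(\infty)},vU_0)$ corresponds to $(a,u)=(k\ell,v\ell)$. We study

$$U^*=\inf\{U:(N^{(\infty)},U)\text{ is feasible}\},\qquad N^*(U)=\inf\{N:(N,U)\text{ is feasible}\}.$$

### 4.2. Transport Under Disturbances of Bounded Energy

Let $\mathcal H$ be the set of absolutely continuous $h:[0,1]\to\mathbb R^n$ with $h(0)=0$ and energy $\int_0^1|\dot h|^2\le1$. It is compact in the uniform norm.

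A *strategy of capacity $v$* is a Borel map $h\mapsto f[h]$ from $\mathcal H$ to flow paths, with $f[h](0)=0$ and each $f_e[h]$ being $vc_e$-Lipschitz. It must be causal: $f[h](t)$ depends only on $h|_{[0,t]}$. Set

$$K(v)=\inf_f\ \sup_{h\in\mathcal H}\ \max_{t\le1}\|Gh(t)+Df[h](t)\|. \tag{4}$$

The disturbance $h(t)=tG^\top\mathbf 1$ shows that $K\ge1$. Multiplying a strategy by $v'/v$ shows that $K(v)\le K(v')\le K(v)+C(v-v')$ for $0\le v'<v$. Thus $K$ is continuous and nonincreasing. Define

$$\kappa=\min\{v\ge0:K(v)=1\}. \tag{5}$$

This set is nonempty by Theorem 3(i), whose proof uses none of the other results.

### 4.3. Critical Transport Capacity

We begin with the necessary condition.

**Theorem 1.** *Let $v\ge0$ and $0<k<K(v)$. There is $\eta>0$ such that*

$$p(k\ell,v\ell)\ge\delta^{1-\eta}$$

*for all sufficiently small $\delta$. In particular, if $v<\kappa$, then $(N^{(\infty)},vU_0)$ is infeasible for all sufficiently small $\delta$ and every $T_f$.*

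The proof is in Appendix A. Our main theorem shows that the same constant is sufficient.

**Theorem 2.** *For every network as in Section 2, the following hold.*

*(i) For each $\delta\in(0,1)$, the quantity $U^*\sqrt{T_f}$ is finite and independent of $T_f$.*

*(ii) For each $v>\kappa$, there is $C_v$ such that, for all sufficiently small $\delta$,*

$$p(\ell,v\ell)\le C_v\bar\Phi(\ell)\le C_v\,\delta/\ell.$$

*(iii) As $\delta\to0$, uniformly in $T_f$,*

$$U^*=(\kappa+o(1))\,\sigma_V\sqrt{\frac{2\ln(2/\delta)}{T_f}},\qquad \frac{N^*(vU_0)}{N^{(\infty)}}\to K(v)\quad\text{for each }v\ge0.$$

In the basic model the bang-bang policy attains (2), and $\kappa=\frac14$ by Theorem 3. If $U=c_pT_f^\xi$, then $u\to0$ for $\xi<-\frac12$ and $u\to\infty$ for $\xi>-\frac12$. The two theorems of [1] therefore follow from Theorem 1 and Theorem 2(i).

The proof of Theorem 2 has two ingredients. The first combines a stochastic policy with a strategy for (4). Storage, transport capacity and the Gaussian quantile of the reliability all add, with no error term.

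**Proposition 1.** *Let $a,z>0$, $u,v\ge0$ and $r\in\mathbb R$. If $p(a,u)\le\bar\Phi(r)$, then*

$$p\big(a+zK(v),\,u+zv\big)\le\bar\Phi(r+z).$$

The second gives the correct order of the failure probability when capacity is ample.

**Lemma 1.** *For each $a>0$, $p(a,u)\to p_\infty(a)$ as $u\to\infty$. Moreover, there are constants $v_0>0$ and $C_0\ge1$ such that $p(a,v_0a)\le C_0\bar\Phi(a)$ for all $a\ge1$.*

These are proved in Appendices B and C. To obtain Theorem 2, we operate a small fraction $\epsilon$ of the storage by Lemma 1 and the rest by a strategy of capacity $\kappa$. This uses transport capacity $(\epsilon v_0+(1-\epsilon)\kappa)U_0$. The quantile falls short of $\ell$ by only $O(1/\ell)$, which costs a constant factor in probability. Appendix E gives the details.

### 4.4. Evaluation of the Critical Constant

Put

$$\bar\kappa=\max_{\emptyset\ne S\subsetneq V}\frac{(s_S^2-b_S^2)^+}{2b_Sc_S},\qquad m=\sum_is_i\ge1.$$

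**Theorem 3.**

*(i) Every network satisfies $\bar\kappa/2\le\kappa\le\bar\kappa$. Neither constant can be improved.*

*(ii) Every network satisfies*

$$K(v)\ge\max_{0\le t\le1}\Big\{\sqrt{1+(m^2-1)t}-2vc_{\rm tot}t\Big\},\qquad \kappa\ge\frac{m^2-1}{4c_{\rm tot}}. \tag{6}$$

*(iii) Suppose the nodes have equal storage, equal variances and a common pairwise correlation $\varrho\in(-\frac1{n-1},1)$. Suppose also that $c_{\{i\}}=d$ for all $i$, and that $c_S\ge d$ for every nonempty proper $S$. Then both inequalities in (6) are equalities, $m^2=n/(1+(n-1)\varrho)$, and*

$$K(x\kappa)=\begin{cases}m-\frac12(m^2-1)x,&0\le x\le1/m,\\[2pt] \frac12(x+1/x),&1/m\le x\le1,\\[2pt] 1,&x\ge1.\end{cases} \tag{7}$$

*(iv) For two nodes joined by a link of weight one, with any covariance and storage shares allowed in Section 2, $K(v)=\max(K_1,K_2,K_{12})$, where*

$$K_i=\max_{0\le t\le1}\frac{s_i\sqrt t-vt}{b_i},$$

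$$K_{12}=\max_{0\le t_1,t_2\le1}\Big\{\sqrt{1-\max(t_1,t_2)+(s_1\sqrt{t_1}+s_2\sqrt{t_2})^2}-v(t_1+t_2)\Big\}.$$

The proof is in Appendix F. By Mader's theorem [10], the edge connectivity of a connected vertex-transitive graph equals its degree. Every such graph with unit weights therefore satisfies the link assumptions in (iii).

### 4.5. The Critical Window for Two Nodes

Theorems 1 and 2 leave the case $v=\kappa$ undecided. In the basic model we resolve the transition on a finer scale.

**Theorem 4.** *In the basic model, fix $x\in\mathbb R$ and let*

$$N=N^{(\infty)},\qquad U=\frac{\sigma}{2\sqrt{T_f}}\Big(\sqrt{\ln(2/\delta)}+x\Big).$$

*As $\delta\to0$, the optimal failure probability is $\big(\tfrac32e^{x^2}\operatorname{erfc}(x)+o(1)\big)\delta$. Consequently, uniformly in $T_f$,*

$$U^*=\frac{\sigma}{2\sqrt{T_f}}\Big(\sqrt{\ln(2/\delta)}+x_0+o(1)\Big),$$

*where $x_0\approx0.407$ is the unique solution of $e^{x^2}\operatorname{erfc}(x)=2/3$.*

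The proof is in Appendix G.

## 5. Examples

Take independent nodes with equal variances, equal storage and unit link weights. Theorems 2 and 3 give the following limits.

| Network | $\lim_{\delta\to0}U^*T_f/N^{(\infty)}=n\kappa/2$ |
|---|---|
| Two nodes | $1/4$ |
| Complete graph | $1/4$ |
| Hypercube | $(n-1)/(4\log_2n)$ |
| Ring, $n\ge3$ | $(n-1)/8$ |
| Any tree | between $n/8$ and $(n-1)/4$ |

By (6), every network on these nodes needs total link capacity at least $\big(\frac{n(n-1)}8-o(1)\big)N^{(\infty)}/T_f$. The ring, the hypercube and the complete graph all attain this bound. At equal total link capacity they have the same limiting storage requirement (7), and no topology has a smaller one.

For these nodes and arbitrary links, $\bar\kappa=\max_S(n-|S|)/(2nc_S)$. If $c_{\min}$ is the minimum cut weight, it follows that $1/(8c_{\min})\le\kappa\le1/(2c_{\min})$.

## 6. Conclusion

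On every fixed connected network, the link capacity needed at the full-pooling storage level is $(\kappa+o(1))U_0$ as $\delta\to0$. Below that capacity, the storage penalty converges to $K(v)$. For the model of [1], the leading term is $N^{(\infty)}/(4T_f)$, and the next term is also explicit. Outside the classes in Theorem 3(iii) and (iv), we characterize $\kappa$ by (5) but evaluate it only within a factor of two. Our estimates are not uniform in the number of nodes.

## Appendix A. Proof of Theorem 1

Let $F$ be a policy of capacity $u$ that fails at level $a$ with probability $q$. Regard $F$ as a Borel function of the noise path. For $z>0$ and $h\in\mathcal H$, define

$$f[h](t)=z^{-1}\,\mathbb E\big[F[W+zh](t)\big].$$

By the Cameron–Martin theorem, the laws of $W$ and $W+zh$ are equivalent. Hence $f$ is well defined and causal. It is Borel by Fubini's theorem, so it is a strategy of capacity $u/z$.

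Let $q_h$ be the failure probability when the noise is $W+zh$. Under the shifted law, the log-likelihood ratio is normal with mean $w^2/2$ and variance $w^2$, where $w=z(\int|\dot h|^2)^{1/2}\le z$. Splitting according to whether it exceeds $z^2/2+zy$ gives

$$q_h\le\bar\Phi(y)+qe^{z^2/2+zy},\qquad y>0.$$

Let $Y^h$ be the state driven by $W+zh$. Then $\mathbb EY^h(t)=z\big(Gh(t)+Df[h](t)\big)$, and the $L^2$ norm of $\|Y^h(t)\|$ is at most $C(1+z+u)$. Off the failure event, $\|Y^h(t)\|<a$. The Cauchy–Schwarz inequality therefore gives

$$zK(u/z)\le a+C(1+z+u)\big(\bar\Phi(y)+qe^{z^2/2+zy}\big)^{1/2}. \tag{8}$$

By continuity, choose $\theta\in(0,1)$ with $\theta K(v/\theta)>k$, and then $0<\eta<1-\theta^2$. Suppose that, for arbitrarily small $\delta$, some policy with $(a,u)=(k\ell,v\ell)$ has $q<\delta^{1-\eta}\le2e^{-(1-\eta)\ell^2/2}$. Take $z=\theta\ell$ and $y=\sqrt\ell$ in (8). The square root tends to zero. Dividing by $\ell$ gives $\theta K(v/\theta)\le k$, a contradiction. ∎

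## Appendix B. Proof of Proposition 1

For a grid $t_j=j/M$ and a path $w$, write $\mathbf w=(w(t_1),\dots,w(t_M))$. We use the following lemma, proved in Appendix D.

**Lemma 2.** *Let $A\subseteq(\mathbb R^n)^M$ be open, with $\mathbb P[\mathbf W\in A]>\Phi(r)$, and let $z>0$. There is an adapted process $h$ with paths in $\mathcal H$ such that $\mathbb P[\mathbf W+z\mathbf h\in A]\ge\Phi(r+z)$.*

Fix $r'<r$. There are $\gamma>0$ and a policy $F$ of capacity $u$ with

$$\mathbb P\Big[\max_t\|GW+DF\|<a-2\gamma\Big]>\Phi(r'). \tag{9}$$

We first simplify $F$. On a dyadic grid, replace its rate on each interval by its average rate on the preceding interval, using rate zero on the first. This changes $F$ uniformly by $O(1/M)$. The new rate on $[t_j,t_{j+1})$ is measurable at time $t_j$. It is therefore a limit in probability of continuous functions of finitely many values of $W$ at dyadic times up to $t_j$. These functions can be truncated to respect the link capacities.

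A sufficiently close approximation preserves (9). After refining the grid, we may thus assume that $F[w]$ is defined and causal for every continuous $w$, and that each $F[w](t_j)$ is a continuous function of $\mathbf w$. These properties persist on all finer dyadic grids.

The set

$$A=\{\mathbf w:\|Gw(t_j)+DF[w](t_j)\|<a-2\gamma\text{ for all }j\}$$

is open and has probability greater than $\Phi(r')$. Take $h$ from Lemma 2. Let $f$ be a strategy of capacity $v$ whose value in (4) is at most $K(v)+\gamma/z$. Then

$$\tilde F=F[W+zh]+zf[-h]$$

is adapted and has capacity $u+zv$. Its state is

$$\tilde Y=\big(G(W+zh)+DF[W+zh]\big)+z\big(G(-h)+Df[-h]\big).$$

With probability at least $\Phi(r'+z)$, we have $\|\tilde Y(t_j)\|<a+zK(v)-\gamma$ for all $j$.

Also $\tilde Y=GW+D\tilde F$, so its oscillation on a grid interval is at most that of $GW$ plus $C(u+zv)/M$. This bound does not involve $h$, and the probability that it exceeds $\gamma$ on some interval tends to zero as $M\to\infty$. Hence $p(a+zK(v),u+zv)\le\bar\Phi(r'+z)$. Let $r'\uparrow r$. ∎

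## Appendix C. Proof of Lemma 1

Fix a spanning tree. The coordinates of $GW-bB$ sum to zero, so $GW-bB=D\zeta$, where $\zeta$ is linear in $W$ and supported on the tree. Put $Z=\zeta+F$ and use the Lipschitz feedback $\dot F_e=-uc_e\operatorname{sat}(uZ_e)$. Then $Y=bB+DZ$.

Let $s$ be the last time up to $t$ at which $|Z_e|\le1/u$. On $(s,t]$ the link works at full capacity against $Z_e$, so

$$|Z_e(t)|\le1/u+|\zeta_e(t)-\zeta_e(s)|-uc_e(t-s).$$

Consequently there are constants $C_1,C_2>0$ with

$$\|Y(t)\|\le|B(t)|+\frac{C_1}{u}+\max_{s\le t}\big\{C_1|W(t)-W(s)|-C_2u(t-s)\big\}. \tag{10}$$

By uniform continuity of $W$, the last two terms tend to zero uniformly on $[0,1]$, almost surely, as $u\to\infty$. With (3), this proves the first assertion.

Now let $a\ge1$, $u=v_0a$, and $t_j=j/a^2$ for integers $0\le j\le a^2$. Extend $W$ to all positive times and define

$$J_j=\frac{C_1}{u}+\sup_{t_j\le s\le t_j+a^{-2},\ t\ge s}\big\{|W(t)-W(t_j)|+C_1|W(t)-W(s)|-C_2u(t-s)\big\}.$$

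Since $|B(t)-B(t_j)|\le|W(t)-W(t_j)|$, inequality (10) shows that failure implies $|B(t_j)|+J_j\ge a$ for some $j$.

The variable $J_j\ge0$ is independent of $B(t_j)$. By scaling, $aJ_j$ has the law of a variable $J$ that depends on neither $a$ nor $j$, with

$$J\le\frac{C_1}{v_0}+C_2v_0+C_1\max_{s\le1}|W(s)|+\sup_{t\ge0}\big\{(1+C_1)|W(t)|-C_2v_0t\big\}.$$

Using $|W|\le\sqrt n\max_i|W_i|$, the last term exceeds $x$ with probability at most $2n\exp\big(-2C_2v_0x/(n(1+C_1)^2)\big)$. We can therefore fix $v_0$ so that $\mathbb Ee^{3J}<\infty$.

Log-concavity of $\bar\Phi$ and the usual Mills ratio bounds give, for $a\ge1$ and all real $y$,

$$\bar\Phi(a+y)\le\bar\Phi(a)e^{-H(a)y},\qquad H(a):=\frac{\Phi'(a)}{\bar\Phi(a)}\in[a,2a]. \tag{11}$$

For $x\ge0$ and $0\le t\le1$, we obtain

$$\mathbb P[|B(t)|\ge a-x]\le2\bar\Phi\big(a-\tfrac32x+\tfrac a2(1-t)\big)\le2\bar\Phi(a)e^{3ax-a^2(1-t)/2}.$$

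For $x<a$, the first inequality follows from $t^{-1/2}\ge1+(1-t)/2$. For $x\ge a$, the middle expression is at least one. Conditioning on $J_j$ and summing,

$$p(a,v_0a)\le2\bar\Phi(a)\,\mathbb Ee^{3J}\sum_{0\le j\le a^2}e^{-(a^2-j)/2}\le6\,\mathbb Ee^{3J}\,\bar\Phi(a).\qquad∎$$

## Appendix D. Proof of Lemma 2

Choose a smooth $g_0$ with values in $[0,1]$, compact support in $A$, and $\mathbb Eg_0(\mathbf W)>\Phi(r)$. For small $\epsilon>0$, put $g=\epsilon+(1-2\epsilon)g_0$. Define $Q(t,w)$ so that $\Phi(Q(t,w))$ is the expectation of $g$ when $w|_{[0,t]}$ is continued by an independent Brownian motion.

On $[t_{j-1},t_j]$, $Q$ is a smooth function of $t$, the earlier grid values and the current value $w(t)$. It is bounded with bounded derivatives, because $\epsilon\le g\le1-\epsilon$. The pieces agree at grid times. Let $\nabla$ and $\Delta$ act on the current value. The backward heat equation for $\Phi(Q)$ becomes Borell's equation [7]

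$$\partial_tQ+\tfrac12\Delta Q=\tfrac12Q|\nabla Q|^2.$$

With $q_t=\nabla Q(t,W+zh)$, solve

$$z\dot h=\rho q,\qquad \dot\rho=-\tfrac12\rho|q|^2,\qquad h(0)=0,\quad\rho(0)=z.$$

Since $\nabla Q$ is bounded and Lipschitz, this pathwise system has a unique adapted solution, and $0<\rho\le z$. Moreover $z^2|\dot h|^2=-\frac d{dt}\rho^2$, so $h\in\mathcal H$.

Let $Z_t=Q(t,W+zh)+\rho_t$. Itô's formula gives

$$dZ=q\cdot dW+\big(\tfrac12Q+\rho-\tfrac12\rho\big)|q|^2dt=q\cdot dW+\tfrac12Z|q|^2dt.$$

Since $\Phi''(x)=-x\Phi'(x)$, the process $\Phi(Z_t)$ is a bounded martingale. If $\mathbf W+z\mathbf h\notin A$, then $Z_1\le\Phi^{-1}(\epsilon)+z$. Therefore

$$\mathbb P[\mathbf W+z\mathbf h\in A]\ge\Phi\big(\Phi^{-1}(\mathbb Eg(\mathbf W))+z\big)-\Phi\big(\Phi^{-1}(\epsilon)+z\big).$$

The right side exceeds $\Phi(r+z)$ for small $\epsilon$. ∎

## Appendix E. Proof of Theorem 2

(i) By Lemma 1 and (3), $p(\ell,u)<\delta$ for large $u$. The scaling in Section 3 gives independence of $T_f$.

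(ii) Choose $\epsilon\in(0,1)$ with $\epsilon v_0+(1-\epsilon)\kappa\le v$. Put $a=\epsilon\ell$ and $y=2\ln(C_0)/a$. For small $\delta$ we have $a-y\ge a/2\ge1$. Applying (11) at $a-y$ gives $\bar\Phi(a)\le\bar\Phi(a-y)/C_0$. By Lemma 1,

$$p(a,v_0a)\le\bar\Phi(a-y).$$

Apply Proposition 1 with $z=(1-\epsilon)\ell$ and strategy capacity $\kappa$. Since $K(\kappa)=1$, this and (11) give

$$p(\ell,v\ell)\le\bar\Phi(\ell-y)\le e^{2\ell y}\bar\Phi(\ell)=C_0^{4/\epsilon}\,\bar\Phi(\ell).$$

Finally, $\bar\Phi(\ell)\le e^{-\ell^2/2}/\ell\le\delta/\ell$.

(iii) The formula for $U^*$ follows from (ii) and Theorem 1. Theorem 1 also gives $\liminf N^*(vU_0)/N^{(\infty)}\ge K(v)$. For the reverse bound, fix $a_0$ with $p(a_0,0)\le\frac12$. Proposition 1 yields $p(a_0+\ell K(v),v\ell)\le\bar\Phi(\ell)<\delta$. Hence $N^*(vU_0)/N^{(\infty)}\le K(v)+a_0/\ell$. ∎

## Appendix F. Proof of Theorem 3

**An upper bound.** For $\lambda>0$, let

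$$\Lambda(\lambda)=\max_{\emptyset\ne S\subseteq V}\Big\{\frac{\lambda s_S^2}{2b_S^2}-\frac{vc_S}{b_S}\Big\}.$$

The set $S=V$ gives $\Lambda(\lambda)\ge\lambda/2>0$. We claim that

$$K(v)\le\frac1{2\lambda}+\Lambda(\lambda). \tag{12}$$

Suppose $\pi\in\mathbb R^n$ satisfies $\sum_ib_i|\pi_i|\le1$. The standard level-set decomposition $\pi=\int_0^\infty(\mathbf 1_{\{\pi>r\}}-\mathbf 1_{\{\pi<-r\}})\,dr$ gives nonempty sets $S_j$ and weights $w_j\ge0$ with

$$\pi=\sum_j\pm w_j\frac{\mathbf 1_{S_j}}{b_{S_j}},\qquad\sum_jw_j\le1,\qquad\sum_ec_e|(D^\top\pi)_e|=\sum_jw_j\frac{c_{S_j}}{b_{S_j}}.$$

Convexity of $|G^\top\pi|^2$ then yields

$$\frac\lambda2|G^\top\pi|^2-v\sum_ec_e|(D^\top\pi)_e|\le\Lambda(\lambda). \tag{13}$$

Let $\Psi(y)=\epsilon\ln\sum_i2\cosh(y_i/(\epsilon b_i))$. Then $\Psi(y)\ge\|y\|$, $\Psi(0)=\epsilon\ln(2n)$, and $\pi=\nabla\Psi(y)$ satisfies $\sum_ib_i|\pi_i|\le1$. With $y=Gh+Df$, the Lipschitz feedback

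$$\dot f_e=-vc_e\operatorname{sat}\big((D^\top\pi)_e/\epsilon\big)$$

defines a strategy. Since $x\operatorname{sat}(x/\epsilon)\ge|x|-\epsilon$, Young's inequality and (13) give

$$\frac d{dt}\Psi(y)\le\frac{|\dot h|^2}{2\lambda}+\Lambda(\lambda)+\epsilon vc_{\rm tot}.$$

Integrating and letting $\epsilon\downarrow0$ proves (12).

**Two lower bounds.** A constant disturbance rate in direction $G^\top\mathbf 1_S$, with duration $t$ and energy $\alpha^2$, adds $\alpha s_S\sqrt t$ to the total in $S$. During that time transport removes at most $vc_St$. Thus

$$K(v)\,b_S\ge s_S\sqrt t-vc_St,\qquad0\le t\le1. \tag{14}$$

Next fix $t_1,\dots,t_n\in[0,1]$, put $r=1-\max_it_i$, and consider $n$ disturbances. Each spends energy $\alpha^2$ on $S=V$ during $[0,r]$. The $i$th then spends energy $1-\alpha^2$ on $S=\{i\}$ during $[r,r+t_i]$.

By causality, a strategy reaches the same state $y$ at time $r$ under all of them, and $\sum_iy_i=\alpha\sqrt r$. If its value is $k$, then for every $i$,

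$$kb_i\ge y_i+\sqrt{1-\alpha^2}\,s_i\sqrt{t_i}-vc_{\{i\}}t_i.$$

Summing over $i$ and maximizing over $\alpha\in[0,1]$ gives

$$K(v)\ge\sqrt{1-\max_it_i+\Big(\sum_is_i\sqrt{t_i}\Big)^2}-v\sum_ic_{\{i\}}t_i. \tag{15}$$

**The inequalities in (i).** If $v\ge\bar\kappa$, then $\Lambda(1)=\frac12$, and (12) gives $K(v)=1$.

Conversely, apply (14) at $v=\kappa$. If $s_S\ge2b_S$, choose $\sqrt t=2b_S/s_S$ to obtain $\kappa c_S\ge s_S^2/(4b_S)$. If $b_S<s_S<2b_S$, choose $t=1$ to obtain $\kappa c_S\ge s_S-b_S\ge(s_S^2-b_S^2)/(3b_S)$. Hence $\kappa\ge\bar\kappa/2$.

**Part (ii).** Set every $t_i=t$ in (15). For the bound on $\kappa$, take $v=\kappa$ and differentiate at $t=0$.

**Part (iii).** For $|S|=j$, direct computation gives $s_S^2/b_S^2=m^2(\varrho+(1-\varrho)/j)$. The term of a proper set $S$ in $\Lambda$ is therefore at most

$$\frac{\lambda m^2}2\Big(\varrho+\frac{1-\varrho}j\Big)-\frac{vnd}j.$$

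This is affine in $1/j$. It equals $\lambda m^2/2-2vc_{\rm tot}$ at $j=1$, and is at most $\lambda/2$ at $j=n$. By (12),

$$K(v)\le\inf_{\lambda>0}\max_{0\le t\le1}\Big\{\frac1{2\lambda}+\frac\lambda2\big(1+(m^2-1)t\big)-2vc_{\rm tot}t\Big\}.$$

The expression is continuous, convex in $\lambda$ and affine in $t$, and $t$ ranges over a compact interval. By the minimax theorem we may exchange the two operations, which gives the first bound in (6) with equality. Maximizing over $t$ gives the value of $\kappa$ and (7).

**Part (iv).** Let $k=\max(K_1,K_2,K_{12})$. Inequalities (14) and (15) give $K(v)\ge k$.

For the converse, write $g=Gh$, so that the state is $(g_1-f,\,g_2+f)$. Its norm is at most $k$ exactly when $A^-(h,t)\le f\le A^+(h,t)$, where

$$A^-=\max(g_1-kb_1,\,-g_2-kb_2),\qquad A^+=\min(g_1+kb_1,\,-g_2+kb_2).$$

Since $k\ge K_i$, we have $A^-(h,t)\le vt$ and $A^+(h,t)\ge-vt$. We also claim that, if $h=h'$ on $[0,r]$ and $r\le\min(t,t')$, then

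$$A^-(h',t')-A^+(h,t)\le v(t+t'-2r). \tag{16}$$

Let $t_1,t_2$ denote the two lengths $t-r$ and $t'-r$. If the active terms in $A^-$ and $A^+$ belong to the same node $i$, the left side is at most $s_i(\sqrt{t_1}+\sqrt{t_2})-2kb_i$, and $k\ge K_i$ suffices. Otherwise, label the lengths by the corresponding nodes and let $\alpha^2$ be the energy used on $[0,r]$. The left side is then at most

$$\alpha\sqrt r+\sqrt{1-\alpha^2}\,(s_1\sqrt{t_1}+s_2\sqrt{t_2})-k.$$

Since $r\le1-\max(t_1,t_2)$, the Cauchy–Schwarz inequality and $k\ge K_{12}$ prove (16).

We now apply McShane's extension formula [11] on the tree of disturbance histories:

$$f[h](t)=\max\Big\{-vt,\ \sup\big[A^-(h',t')-v(t+t'-2r)\big]\Big\},$$

where the supremum is over all $(h',t',r)$ allowed in (16). This map is causal. It is upper semicontinuous in $h$ by compactness of $\mathcal H$, and hence Borel. When $t$ is changed to $\tilde t$, replacing $r$ by $\min(r,\tilde t)$ increases $t+t'-2r$ by at most $|t-\tilde t|$, so $f[h]$ is $v$-Lipschitz.

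The bound $A^-(h',t')\le vt'$ gives $f[h](0)=0$. The choice $(h',t',r)=(h,t,t)$ gives $f\ge A^-$. Finally, (16) and $A^+\ge-vt$ give $f\le A^+$. Thus $K(v)\le k$.

**Sharpness in (i).** The basic model has $\kappa=\bar\kappa=\frac14$. For the other constant, take two independent nodes with $s_1^2=b_1=\epsilon<\frac12$ and $s_2^2=b_2=1-\epsilon$. Then $\bar\kappa=(1-\epsilon)/2$. At $v=\frac14$ we have $K_i\le s_i^2/(4vb_i)=1$. Also $K_{12}\le1$, because

$$(s_1\sqrt{t_1}+s_2\sqrt{t_2})^2\le\max(t_1,t_2)+\tfrac12(t_1+t_2).$$

Hence $\kappa\le\frac14$, and $\kappa/\bar\kappa\to\frac12$ as $\epsilon\to0$. ∎

## Appendix G. Proof of Theorem 4

The standard facts about Brownian motion used here can be found in [12].

**Reduction to a reflected process.** In the basic model, $\|Y\|=|B|+|Z|$, where $Z=Y_2-Y_1=W_d+2F$ and $W_d$ is a standard Brownian motion independent of $B$. Put $\mu=2u$ and $\beta=\int\operatorname{sgn}(Z)\,dW_d$. The process $Z$ spends zero time at the origin, so $(B,\beta)$ is a planar Brownian motion by Lévy's characterization. Tanaka's formula gives

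$$|Z_t|\ge R_t:=\max_{s\le t}\{\beta_t-\beta_s-\mu(t-s)\}.$$

The bang-bang rule $\dot F=-u\operatorname{sgn}(Z)$ is a policy, since a scalar equation with bounded measurable drift and unit noise has a strong solution [13]. For this rule, Skorokhod's lemma gives $|Z|=R$. This recovers its optimality [2, 4] and shows that

$$p(\ell,u)=\mathbb P\Big[\max_{t\le1}(|B_t|+R_t)\ge\ell\Big],$$

with $B$ and $R$ independent.

Set $\lambda=2\mu=\ell+\sqrt2x$ and

$$\theta=\lambda^{1/3},\qquad\tau=\theta/\lambda^2,\qquad t_0=1-\tau,\qquad\Theta=e^{\lambda^2/2-\lambda\ell}=\tfrac12\delta e^{x^2}.$$

The variable $R_t$ has the law of $\max_{s\le t}(\beta_s-\mu s)$. The first-passage formula therefore gives, for $y\ge0$,

$$\Phi\big((\mu t-y)/\sqrt t\big)\le e^{\lambda y}\,\mathbb P[R_t\ge y]\le1. \tag{17}$$

Write $R_t=\beta_t-\mu t+L_t$, where $L$ increases only when $R=0$. By Itô's formula, $e^{\lambda R}-\lambda L$ is a martingale. By (17), $\mathbb EL_t\le1/\lambda+\mu t$. Hence $e^{\lambda(B_t+R_t)-\lambda^2t/2}$ is a submartingale with mean at most $2+\lambda^2t/2$. Doob's inequality gives

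$$\mathbb P\Big[\max_{s\le t}(B_s+R_s)\ge y\Big]\le(2+\lambda^2t/2)\,e^{\lambda^2t/2-\lambda y}. \tag{18}$$

In particular, failure by time $t_0$ has probability $O(\lambda^2e^{-\theta/2}\Theta)=o(\Theta)$.

**The final interval.** Let $\tilde B,\tilde\beta$ be the increments after $t_0$, and construct $\tilde R$ from $\tilde\beta$ in the same way as $R$ from $\beta$. Then $R_{t_0+s}=\max(R_{t_0}+\tilde\beta_s-\mu s,\ \tilde R_s)$. Define

$$M=\max_{s\le\tau}(\tilde B_s+\tilde\beta_s-\mu s),\qquad\tilde M=\max_{s\le\tau}(\tilde B_s+\tilde R_s)\ge M\ge0.$$

The process $B+R$ reaches $[\ell,\infty)$ during $[t_0,1]$ exactly on $A\cup\tilde A$, where

$$A=\{B_{t_0}+R_{t_0}+M\ge\ell\},\qquad\tilde A=\{B_{t_0}+\tilde M\ge\ell\}.$$

Let $\varphi_{t_0}$ be the density of $B_{t_0}$. For any $\zeta$ independent of $B_{t_0}$, completing the square gives

$$\frac{\mathbb P[B_{t_0}+\zeta\ge\ell]}{\Theta}=\int_{\mathbb R}\varphi_{t_0}(y+\lambda t_0-\ell)\,e^{\lambda y-\theta/2}\,\mathbb P[\zeta\ge y]\,dy. \tag{19}$$

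**The event $\tilde A$ is negligible.** Since $\tilde M\le\max_{s\le\tau}\tilde B_s+2\max_{s\le\tau}|\tilde\beta_s|$,

$$\mathbb P[\tilde M\ge y]\le3e^{-y^2/(18\tau)}\le3e^{-2\lambda y},\qquad y\ge36\lambda\tau. \tag{20}$$

Take $\zeta=\tilde M$ in (19). Bound the probability by one for $y<0$, by (18) with $t=\tau$ for $0\le y\le36\lambda\tau$, and by (20) beyond that. This yields $\mathbb P[\tilde A]/\Theta=O(\theta^2/\lambda)\to0$.

**The event $A$.** Put $I_s=\tilde B_s+\tilde\beta_s-\mu s$. Under the probability measure with density $e^{\lambda I_\tau-\theta/2}$, the process $I$ has variance rate $2$ and drift $3\lambda/2$. By time reversal and scaling, $\lambda(M-I_\tau)$ then has the law of the maximum over $[0,\theta]$ of a Brownian motion with variance rate $2$ and drift $-3/2$. As $\theta\to\infty$, this maximum increases to an exponential variable of rate $3/2$. Therefore

$$\mathbb Ee^{\lambda M-\theta/2}\le3,\qquad\mathbb Ee^{\lambda M-\theta/2}\to\frac{3/2}{3/2-1}=3. \tag{21}$$

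Let $\chi(y)=e^{\lambda y}\,\mathbb P[R_{t_0}\ge y]$. By (17), $0\le\chi\le1$ on $\mathbb R$, and $\chi\to1$ uniformly on compact subsets of $[0,\infty)$. Independence gives

$$\psi(y):=e^{\lambda y-\theta/2}\,\mathbb P[R_{t_0}+M\ge y]=\mathbb E\big[e^{\lambda M-\theta/2}\chi(y-M)\big]\le3.$$

For $y<0$, we have $\psi(y)\le e^{\lambda y}\to0$. For fixed $y>0$, since $\lambda\tau\to0$, inequality (20) gives $\mathbb E[e^{\lambda M};M>y]\le6e^{-\lambda y}$ for small $\delta$. Together with (21), this shows that $\psi(y)\to3$. As $\lambda t_0-\ell\to\sqrt2x$, dominated convergence in (19) yields

$$\mathbb P[A]/\Theta\to3\bar\Phi(\sqrt2x)=\tfrac32\operatorname{erfc}(x).$$

**Both storage limits.** Define $A'$ and $M'$ by replacing $B$ with $-B$. The same estimates apply to them. On $A\cap A'$, one of $R_{t_0}+M$ and $R_{t_0}+M'$ is at least $\ell$. Since $\psi\le3$,

$$\mathbb P[A\cap A']\le6e^{\theta/2-\lambda\ell}=o(\Theta).$$

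It follows that

$$p(\ell,u)=2\,\mathbb P[A]+o(\Theta)=\big(\tfrac32e^{x^2}\operatorname{erfc}(x)+o(1)\big)\delta.$$

Finally, $e^{x^2}\operatorname{erfc}(x)=\frac2{\sqrt\pi}\int_0^\infty e^{-y^2-2xy}\,dy$ decreases strictly from $\infty$ to $0$. Each fixed $x>x_0$ is therefore feasible for small $\delta$, and each fixed $x<x_0$ is infeasible. This proves the expansion of $U^*$. ∎
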